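# Vanishing volatility and the limits of efficient estimation of integrated variance under Lévy jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the sum of a Brownian semimartingale and a Lévy process, Cont and Mancini proved a central limit theorem for integrated variance when the Blumenthal–Getoor index $\alpha$ is below 1. We study how far this range extends, with no stable-like structure on the jumps, when the volatility is $\gamma$-Hölder, $\gamma\le1/2$, and touches zero. We construct an estimator, depending on $\gamma$ but not on the Lévy measure, which is then efficient for $\alpha<\min\{1/(1-\gamma),4/3\}$. For $\gamma\le1/4$ this bound is sharp: if $\alpha>1/(1-\gamma)$, every sequence of estimators fails to be $\sqrt n$-consistent for some fixed process in the class. We also prove local minimax lower bounds, assuming two-sided power bounds on the small jumps, coefficients independent of the jumps and imperfect leverage. For the Heston model with such jumps and $1\le\alpha<2$, the optimal rate exponent is $1-\alpha/2$ if the variance stays positive and $\min\{1/2,\,2/\alpha-1\}$ if it hits zero.

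## 1. Introduction

Inference on the Brownian part of a discretely observed semimartingale is limited by the jumps that are too small to be told apart from Brownian increments. Cont and Mancini [3] consider Lévy jumps of index $\alpha$. They show that the threshold estimator of integrated variance [10] is asymptotically normal at rate $\sqrt n$ for $\alpha<1$, and that its normalized error diverges for $\alpha\ge1$. Their tests rest on this dichotomy.

Later work suggests that the value 1 is a barrier for all estimators. Jacod and Reiß [6] proved the minimax lower bound $(n\log n)^{-(1-r/2)}$ for jumps of activity $r>1$, already among Lévy processes. Liu [9] raised it to $n^{-(1-r/2)}$ for general Itô semimartingales. The bias corrections of [1, 2, 7] pass the barrier by assuming that the small jumps are close to those of a stable process.

The hypotheses used in the lower bound of [6] have volatility close to 1. In the model of [3], however, the volatility may vanish while the Lévy measure stays constant in time. Jumps that are hidden over most of the sample then become visible near a zero of the volatility. Their contribution can be estimated there and removed everywhere. We show that a single zero, at an unknown time, improves the rate by a power of $n$ when the volatility is Hölder continuous and $\alpha>1$.

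The closest result we know is due to Reiß [11, Section 2]. For Lévy processes, he showed that the hypothesis $\sigma=0$ can be tested at a faster rate than a positive value of $\sigma$. He suggested studying this effect for time-varying characteristics.

Section 3 defines the estimator and gives its rate and central limit theorem. Section 4 contains the lower bounds and a consequence for testing the presence of a Brownian component. Section 5 applies the results to three volatility models. The main proofs are in the Appendix.

## 2. Definitions and notation

On a filtered probability space satisfying the usual conditions, let

$$
X_t=X_0+Y_t+L_t,\qquad Y_t=\int_0^t a_s\,\mathrm ds+\int_0^t\sigma_s\,\mathrm dW_s,\qquad t\in[0,1]. \tag{1}
$$

Here $a$ and $\sigma$ are adapted and càdlàg, $W$ is an $(\mathcal F_t)$-Brownian motion, and $L$ is an $(\mathcal F_t)$-Lévy process with Lévy measure $\nu$ and no Gaussian part. The future increments of $W$, those of $L$, and the past are then mutually independent.

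We observe $X$ at the times $t_i=ih$, where $h=1/n$. Write $\Delta_iX=X_{t_i}-X_{t_{i-1}}$ and

$$
IV=\int_0^1\sigma_t^2\,\mathrm dt,\qquad IQ=\int_0^1\sigma_t^4\,\mathrm dt,\qquad \eta^2(\varepsilon)=\int_{|z|\le\varepsilon}z^2\,\nu(\mathrm dz).
$$

**Assumption A1.** For some $\alpha\in(0,2)$, the ratio $\eta^2(\varepsilon)/\varepsilon^{2-\alpha}$ is bounded away from $0$ and $\infty$ as $\varepsilon\to0$.

This is the assumption of [3]. Our upper bounds need only $\eta^2(\varepsilon)=O(\varepsilon^{2-\alpha})$, which we call **A1⁺**.

**Assumption A2.** For some $\gamma\in(0,1/2]$ and some finite random variable $K$,

$$
\sup_{|t-s|\le r}|\sigma_t-\sigma_s|\le K r^\gamma\log(e/r),\qquad 0<r\le1 .
$$

The next assumption is used only for the local lower bounds.

**Assumption A3.** $W=\rho B+\sqrt{1-\rho^2}\,W'$, where $B,W'$ are independent $(\mathcal F_t)$-Brownian motions and $|\rho|<1$ is constant. The processes $a,\sigma,B$ are measurable with respect to a $\sigma$-field $\mathcal G$, and $\mathcal G$, $W'$, $L$ are independent.

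The time that the volatility spends near zero is described by

$$
\ell(y)=\operatorname{Leb}\{t\in[0,1]:|\sigma_t|\le y\},\qquad \Omega_d=\Big\{\liminf_{y\to0}y^{-d}\ell(y)>0\Big\},\quad 0\le d<\infty .
$$

We put $\Omega_\infty=\Omega$ and define

$$
u(\alpha,\gamma,d)=\min\Big\{\frac1\alpha,\ \frac12+\gamma,\ \frac{d}{2(d-\alpha)}\Big\}. \tag{2}
$$

The last term is read as $+\infty$ if $d\le\alpha$ and as $1/2$ if $d=\infty$.

Informally, $h^u$ is the smallest jump size $x$ that can be resolved. The three terms in (2) correspond to three requirements:

- $x$ exceeds a typical increment $h^{1/\alpha}$ of $L$;
- $|\sigma|$ can stay below $x/\sqrt h$ for a whole sampling interval;
- some jumps of size $x$ occur while it does so, that is, $\ell(x/\sqrt h)\,x^{-\alpha}\ge1$.

Under A2, a path of $\sigma$ with a zero lies in $\Omega_d$ for every $d>1/\gamma$. Moreover,

$$
u(\alpha,\gamma,1/\gamma)=\frac1{\max\{\alpha,\,2-2\alpha\gamma\}}, \tag{3}
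$$

because $1/(2-2\alpha\gamma)<1/2+\gamma$ whenever $1/2+\gamma<1/\alpha$.

A limit statement made *on an event* $E$ refers to the probability $P(\cdot\mid E)$.

## 3. Central limit theorem for a corrected threshold estimator

Fix a smooth even function $\chi$, non-increasing in $|z|$, which equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Put $f_\varepsilon(z)=z^2\chi(z/\varepsilon)$ and

$$
\tau=h^{3/8},\qquad \varepsilon_j=2^{-j}\tau,\qquad g_j=f_{\varepsilon_j}-f_{\varepsilon_{j+1}},\qquad \mu_j=E[g_j(L_h)],\qquad j\ge0 .
$$

The function $g_j\ge0$ is supported in $\{\varepsilon_j/2\le|z|\le2\varepsilon_j\}$, and $\sum_jg_j=f_\tau$. The main bias of the threshold estimator $\sum_if_\tau(\Delta_iX)$ is $n\sum_j\mu_j$. We estimate each $\mu_j$ on its own set of quiet increments.

Let

$$
\lambda=\log n,\qquad k=\lceil\lambda^2\rceil,\qquad \overline w=\lambda\sqrt h,\qquad \underline w=\lambda^3h^{1/2+\gamma}.
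$$

Let $\mathcal W$ be the set of numbers $2^{-l}\overline w$, $l\ge0$, that are at least $\underline w$. Put $S(\overline w)=\{1,\dots,n\}$ and, for the other $w\in\mathcal W$,

$$
S(w)=\big\{k<i\le n:\ |\Delta_lX|\le w\text{ for at least half of the indices }l=i-k,\dots,i-1\big\}.
$$

Membership of $i$ in $S(w)$ is known at time $t_{i-1}$. For $w$ in

$$
\mathcal W_j=\{w\in\mathcal W:\lambda^2w\le\varepsilon_j,\ S(w)\ne\emptyset\},
$$

define

$$
N_j(w)=\#\{i\in S(w):|\Delta_iX|>\varepsilon_j/4\},\qquad B_j(w)=\frac{w^2N_j(w)+\varepsilon_j^2\sqrt{N_j(w)+1}}{|S(w)|}.
$$

Let $\hat w_j$ be the largest minimizer of $B_j$, and let $\hat\mu_j$ be the average of $g_j(\Delta_iX)$ over $i\in S(\hat w_j)$. If $\mathcal W_j$ is empty, as it is for all but $O(\lambda)$ values of $j$, put $\hat\mu_j=0$. Our estimators are

$$
\widetilde{IV}_h=\sum_{i=1}^nf_\tau(\Delta_iX)-n\sum_{j\ge0}\hat\mu_j,\qquad \widehat{IQ}_h=\frac1{3h}\sum_{i=1}^n(\Delta_iX)^4I_{\{|\Delta_iX|\le\tau\}} .
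$$

The second is the quarticity estimator of [3]. Neither uses $\alpha$, $d$ or the location of the zeros of $\sigma$.

**Theorem 3.1.** *Assume A1⁺ and A2. Let $d\in[0,\infty]$ and $u=u(\alpha,\gamma,d)$.*

*(a) For every $\delta>0$, on $\Omega_d$,*

$$
\widetilde{IV}_h-IV=O_P\big(h^{1/2}+h^{(2-\alpha)u-\delta}\big).
$$

*(b) If $(2-\alpha)u>1/2$, then on $\Omega_d\cap\{IQ>0\}$, stably in law,*

$$
\frac{\widetilde{IV}_h-IV}{\sqrt{2h\,\widehat{IQ}_h}}\longrightarrow N(0,1). \tag{4}
$$

Letting $d\downarrow1/\gamma$ and using (3) gives the following.

**Corollary 3.2.** *Assume A1⁺ and A2 with*

$$
\alpha<\min\Big\{\frac1{1-\gamma},\ \frac43\Big\}.
$$

*Then (4) holds on the event that $\sigma$ has a zero in $[0,1]$ and is not identically zero.*

**Remark.** The asymptotic variance $2IQ$ is that of realized variance without jumps, which is what we mean by efficiency. The coefficients $a$ and $\sigma$ may depend on both $W$ and $L$. With $d=\infty$, part (b) recovers the range $\alpha<1$ of [3, Theorem 3.5], under the extra assumption A2.

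The value $4/3$ also appears in [1, 2], in a sufficient condition for one-step debiasing of stable-like jumps. The two error terms in (10) below are familiar from that work. The fact that Lévy jumps produce a bias constant in time is used in [9], where this bias cancels in differences of spot estimates. Here its level must be estimated.

## 4. Lower bounds

The idea of exchanging small jumps for Gaussian variance is taken from Jacod and Reiß [6]. We carry it out by moment matching, a standard device for lower bounds (see [8]), in a form that applies to every Lévy measure satisfying A1.

**Lemma 4.1.** *Assume A1 and fix an integer $m\ge2$. There are constants $\kappa>0$, $M>1$ and $C$ such that the following holds for all small $x$ and $h$.*

*There is a function $q_x$, bounded by $1/2$ in absolute value and vanishing outside $\{x/M<|z|\le x\}$, such that*

$$
\int z^2q_x\,\mathrm d\nu=c_x:=\kappa x^{2-\alpha},\qquad \int z^jq_x\,\mathrm d\nu=0\quad\text{for }0\le j\le m,\ j\ne2 .
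$$

*Let $L^x$ have the same drift as $L$ and Lévy measure $(1-q_x)\nu$, and let $Z$ be an independent standard normal variable. For $s\ge0$ and $0\le e\le c_xh$, put $r=\max\{s,h^{1/\alpha}\}$. The total variation distance $D$ between the laws of $sZ+L_h$ and $\sqrt{s^2+e}\,Z+L_h^x$ satisfies both*

$$
D\le C\Big[hx^{-\alpha}\Big(\frac xr\Big)^{m+1}+\frac{c_xh-e}{r^2}\Big] \tag{5}
$$

*and*

$$
D\le C\Big[hx^{-\alpha}+\frac e{r^2}\Big]. \tag{6}
$$

### 4.1. The critical index

Corollary 3.2 concerns a fixed process. The next result gives a converse of the same kind, in which the counterexample does not depend on $n$. An estimator $T_n$ is any measurable function of $(X_{t_i})_{0\le i\le n}$.

**Theorem 4.2.** *Let $0<\gamma\le1/4$, and let $\nu$ satisfy A1 with $\alpha>1/(1-\gamma)$. For every sequence of estimators $(T_n)$ there exist*

- *a deterministic $\gamma$-Hölder volatility $\sigma^*$, with $\sigma^*_0=0$ and $\sigma_t^*>0$ for $t>0$, and*
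- *a Lévy measure $\nu^*$, with $\nu/2\le\nu^*\le3\nu/2$,*

*such that the corresponding process (1), with $a=0$, satisfies*

$$
\limsup_{n\to\infty}P\big(\sqrt n\,|T_n-IV|>R\big)\ge\frac13\qquad\text{for every }R>0 .
$$

Thus, for $\gamma\le1/4$, the critical index in the class of $\gamma$-Hölder volatilities with a zero is exactly $1/(1-\gamma)$. Knowing where the zero lies does not increase it. We leave open the boundary case, and the fixed-process question for $\gamma>1/4$.

### 4.2. Local minimax bounds

We now give a lower bound near a prescribed model, for each of the three terms in (2).

**Theorem 4.3.** *Assume A1 and A3, and let $E\in\mathcal G$. Let $u_1$ satisfy one of the following conditions:*

*(a) $u_1>1/\alpha$;*

*(b) $u_1>1/2+H$, where $H\ge0$ is such that, for every $\delta>0$,*

$$
P\Big(E,\ \min_i\int_{t_{i-1}}^{t_i}\sigma_t^2\,\mathrm dt<h^{1+2H+\delta}\Big)\to0;
$$

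*(c) A2 holds, $\ell(y)=O(y^d)$ a.s. on $E$ for some finite $d>\alpha$, and*

$$
\frac d{2(d-\alpha)}<u_1<\min\Big\{\frac1\alpha,\frac12+\gamma\Big\}.
$$

*Put $\theta=(2-\alpha)u_1$. Then there are $\kappa>0$ and, for large $n$, processes $X^n$ of the form (1), on an extension of the space, with the following properties.*

*(i) $X^n$ has the same drift as $X$ and a Lévy measure between $\nu/2$ and $3\nu/2$. Its volatility $\sigma^n$ is a 2-Lipschitz function of $\sigma$, with $\sigma^2\le(\sigma^n)^2\le\sigma^2+\kappa h^\theta$.*

*(ii) On $E$, the total variation distance between the conditional laws of $(X_{t_i})_i$ and $(X^n_{t_i})_i$ given $\mathcal G$ tends to zero in probability.*

*(iii) Writing $IV^n$ for the integrated variance of $X^n$, every sequence of estimators satisfies*

$$
\liminf_n\,\max\Big\{P\big(E,\,|T_n(X)-IV|\ge\tfrac\kappa3h^\theta\big),\ P\big(E,\,|T_n(X^n)-IV^n|\ge\tfrac\kappa3h^\theta\big)\Big\}\ge\frac{P(E)}2 .
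$$

Case (a) places no condition on the path of $\sigma$. Under A1 and A3, locally uniform $\sqrt n$-consistency is therefore impossible for $\alpha>4/3$, even if $\sigma$ vanishes on an interval.

**Remark.** The rate in Theorem 3.1(a) persists along these alternatives when $\theta>(2-\alpha)u$, so it is not a superefficiency effect. Indeed, by (i), the constants in its proof are uniform in $n$. That proof uses $\ell(y)$ only for $y\ge h^{u-1/2}$, and for such $y$ we have $h^\theta=o(y^2)$, because $(2-\alpha)u\ge2u-1$.

The exponent $1/2$ cannot be exceeded on $\{IV>0\}$, for the usual parametric reason. Under A3, adding independent Brownian variance $h^\theta\sigma_t^2$ multiplies $n$ conditional Gaussian variances by $1+O(h^\theta)$. This is undetectable when $\theta>1/2$.

### 4.3. Testing for a Brownian component

For jumps of finite intensity, the test of [3, Section 4.1] detects a constant volatility $\sigma^h$ as soon as $\sigma^h/h^{1/4}\to\infty$.

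Apply Theorem 4.3(a) to $X=L$, with any $\nu$ satisfying A1. For every $\theta>2/\alpha-1$, we obtain alternatives with constant volatility $\sqrt\kappa\,h^{\theta/2}$ and Lévy measures between $\nu/2$ and $3\nu/2$. Against them, the power of any test, randomized or not, exceeds its rejection probability under $L$ by at most $o(1)$. When $\alpha>4/3$ we may take $\theta<1/2$, so no test retains the local power of [3] over this class. The exponent $2/\alpha-1$ agrees with the upper bound for Lévy processes in [11, Section 2].

## 5. Applications to volatility models

In the examples we assume A1 with $1\le\alpha<2$, together with A3. We call $\theta_*$ the *optimal exponent* on an event if two conditions hold there. First, $\widetilde{IV}_h-IV=O_P(h^{\theta_*-\delta})$ for all $\delta>0$. Second, the local bounds of Section 4.2 exclude every larger exponent.

**Example 5.1 (Semimartingale variance).** Let $\sigma=\sqrt V$, where $V\ge0$ is a continuous Itô process with locally bounded coefficients and $V_0>0$. Lévy's modulus of continuity, applied after a time change, gives A2 with $\gamma=1/4$. Theorem 3.1, formula (3) and Theorem 4.3(a) and (b), the latter with $H=0$, give

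$$
\theta_*=1-\frac\alpha2\quad\text{on }\{\min V>0\},\qquad \theta_*=\min\Big\{\frac12,\ \frac2\alpha-1\Big\}\quad\text{on }\{\min V=0\}.
$$

On the second event, (4) holds for all $\alpha<4/3$. The same estimator attains both exponents.

For the Heston variance $\mathrm dV=(b_0-b_1V)\,\mathrm dt+\varsigma\sqrt V\,\mathrm dB$, the second event has positive probability exactly when the Feller condition $2b_0\ge\varsigma^2$ fails. A visit to zero raises $\theta_*$ from $3/8$ to $1/2$ when $\alpha=5/4$, and from $1/4$ to $1/3$ when $\alpha=3/2$.

**Example 5.2 (An isolated zero).** Let $\sigma_t=|t-t_*|^\gamma$, with $t_*\in[0,1]$ and $0<\gamma\le1/2$. Then $\ell(y)$ is of order $y^{1/\gamma}$, and

$$
\theta_*=\min\Big\{\frac12,\ \frac{2-\alpha}{\max\{\alpha,\,2-2\alpha\gamma\}}\Big\}.
$$

The lower bound comes from Theorem 4.3(c) if $\gamma<1/\alpha-1/2$, and from Theorem 4.3(a) otherwise.

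**Example 5.3 (Rough volatility).** Let $\sigma=\sigma_0+B^H$, where $\sigma_0$ is constant and $B^H$ is a fractional Brownian motion with $H\le1/2$. Then A2 holds with $\gamma=H$. The process $\sigma$ has a local time that is continuous in the space variable (see [4]), and $\Omega_1$ contains the event that this local time is positive at zero.

To check condition (b) of Theorem 4.3, note that

$$
\int_{t_{i-1}}^{t_i}\sigma_t^2\,\mathrm dt\ \ge\ \inf_c\int_{t_{i-1}}^{t_i}(B_t^H-c)^2\,\mathrm dt .
$$

The right-hand side has the law of $h^{1+2H}\Xi$, where $\Xi$ is a sum of infinitely many independent $\chi^2_1$ variables with positive weights. Hence $P(\Xi\le t)=O(t^p)$ for every $p$, and a union bound gives (b). On $\Omega_1$, therefore,

$$
\theta_*=\min\Big\{\frac12,\ \frac2\alpha-1,\ (2-\alpha)\Big(\frac12+H\Big)\Big\},
$$

and (4) holds for $\alpha<\min\{4/3,\,(1+4H)/(1+2H)\}$. For $H<1/4$, this range is larger than the one given by a single zero.

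## Appendix: Technical results and proofs

Throughout, $n$ is large and $C,c$ denote positive constants that may change from line to line.

For the proof of Theorem 3.1 we make three reductions.

- The function $u$ is continuous in $\alpha$, and A1⁺ remains true when $\alpha$ increases. We may thus assume $\alpha\ne1$.
- If $\alpha<1$, we move a constant drift from $L$ to $a$, so that $L$ is the sum of its jumps.
- By stopping, we assume that $|a|$, $|\sigma|$ and the variable $K$ of A2 are bounded by a constant.

We write $A\preceq A'$ if $A\le C\lambda^CA'$, with $C$ independent of $n$, $j$, $w$ and the sample point.

**Lemma A.1.** *For $0<\varepsilon\le1$, we have $E[L_h^2\wedge\varepsilon^2]\le Ch\varepsilon^{2-\alpha}$. In particular, $P(|L_h|\ge\varepsilon)\le Ch\varepsilon^{-\alpha}$.*

*Proof.* The claim is trivial if $h\varepsilon^{-\alpha}>1$, so assume otherwise. Summing A1⁺ over dyadic shells gives $\nu(|z|>\varepsilon)\le C\varepsilon^{-\alpha}$. It also bounds $\int_{\varepsilon<|z|\le1}|z|\,\mathrm d\nu$ if $\alpha>1$, and $\int_{|z|\le\varepsilon}|z|\,\mathrm d\nu$ if $\alpha<1$, by $C\varepsilon^{1-\alpha}$.

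A jump larger than $\varepsilon$ occurs before time $h$ with probability at most $Ch\varepsilon^{-\alpha}$. In the absence of such a jump, $L_h$ equals a centered variable of variance $h\eta^2(\varepsilon)$ plus a constant of size at most $Ch\varepsilon^{1-\alpha}$. The square of this constant is at most $Ch\varepsilon^{2-\alpha}$. ∎

**Lemma A.2.** *Put $R_i=\Delta_iY-\sigma_{t_{i-1}}\Delta_iW$. With probability tending to one, the following statements hold simultaneously.*

*(i) $|\Delta_iW|\le2\sqrt{h\lambda}$ and $|R_i|\le\underline w$ for all $i$.*

*(ii) If $w\in\mathcal W$ and $i\in S(w)$, then $\sqrt h\,|\sigma_{t_{i-1}}|\le9w$ and $|\Delta_iY|\le\lambda w$.*

*(iii) If $w\in\mathcal W$ and $w\ge\lambda\max\{h^{1/\alpha},\underline w\}$, then $h|S(w)|\ge\ell\big(w/(\lambda\sqrt h)\big)-kh$.*

*Proof.* (i) The drift part of $R_i$ is $O(h)$, and its martingale part has bracket at most $C\lambda^2h^{1+2\gamma}$. Apply the exponential inequality for continuous martingales to this part and to $\Delta_iW$, and take a union bound.

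For the other parts, note that by A2 the process $\sqrt h\,\sigma$ varies by at most $\underline w$ over any time span of length $(k+1)h$.

(ii) The first bound is clear for $w=\overline w$. For the other $w$, let $\xi_l$ be the indicator of

$$
\big\{\sqrt h\,|\sigma_{t_{l-1}}|\ge8w,\quad |\sigma_{t_{l-1}}\Delta_lW+\Delta_lL|\le2w\big\}.
$$

Conditioning also on $\Delta_lL$ and bounding the Gaussian density gives $E[\xi_l\mid\mathcal F_{t_{l-1}}]\le4/(8\sqrt{2\pi})<1/4$. By the Azuma–Hoeffding inequality, a given block of $k$ consecutive $\xi_l$ has sum at least $k/2$ with probability at most $\exp(-k/8)$. With probability tending to one, this happens for no block and no $w$.

If $i\in S(w)$, then by (i) at least $k/2$ of the preceding $k$ indices satisfy the second condition defining $\xi_l$. One of them must therefore violate the first. The bound on the variation of $\sigma$ gives $\sqrt h|\sigma_{t_{i-1}}|\le9w$. For every $w$, it follows that $|\Delta_iY|\le18w\sqrt\lambda+w\le\lambda w$.

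(iii) By Lemma A.1, $P(|L_h|>w/2)\le C\lambda^{-\alpha}\le1/4$. As above, with probability tending to one, every block of $k$ indices contains fewer than $k/2$ with $|\Delta_lL|>w/2$, for all the $w$ considered.

Suppose that $i>k$ and that $\sqrt h|\sigma_t|\le w/\lambda$ for some $t\in[t_{i-1},t_i]$. For $i-k\le l<i$ we then have $\sqrt h|\sigma_{t_{l-1}}|\le2w/\lambda$, and so $|\Delta_lY|\le4w/\sqrt\lambda+w/\lambda\le w/2$. Hence $i\in S(w)$. ∎

**Lemma A.3.** *With probability tending to one, for all $j\ge0$,*

$$
n|\hat\mu_j-\mu_j|\preceq\varepsilon_j^{2-\alpha}, \tag{7}
$$

*and, for all $j\ge0$ and $w\in\mathcal W_j$,*

$$
n|\hat\mu_j-\mu_j|\preceq w^2\varepsilon_j^{-\alpha}+\frac{\varepsilon_j^{2-\alpha/2}}{\sqrt{h|S(w)|}}+\underline w+\underline w^{2-\alpha}. \tag{8}
$$

*Proof.* Let $S$ be a random set with $\{i\in S\}\in\mathcal F_{t_{i-1}}$. Let $\zeta_i$ be martingale differences with conditional variances at most a constant $v$. Let $\zeta_i'\ge0$ be adapted, with conditional means at most a constant $v'$. Then, outside an event of probability $O(\lambda^{-3})$,

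$$
\Big|\sum_{i\in S}\zeta_i\Big|\le\lambda^2\sqrt{v|S|},\qquad \sum_{i\in S}\zeta_i'\le\lambda^4v'|S|. \tag{9}
$$

To see this, let $S_l$ consist of the first $2^{l+1}$ elements of $S$, or all of them if there are fewer. This set is again predictable, and it equals $S$ on $\{2^l\le|S|<2^{l+1}\}$. Chebyshev's and Markov's inequalities for the sums over $S_l$ bound the probability that (9) fails on this event by $4\lambda^{-4}$. There are $O(\lambda)$ values of $l$.

Fix $j$ and $w\in\mathcal W$ with $\lambda^2w\le\varepsilon_j$. We drop the index $j$ and write $S=S(w)$, $N=N_j(w)$ and $p=P(|L_h|\ge\varepsilon/2)$. Note that $\|g^{(l)}\|_\infty\le C\varepsilon^{2-l}$ for $l\le2$. Apply the first bound in (9) to

$$
g(\Delta_iL)-\mu,\qquad \sigma_{t_{i-1}}\Delta_iW\,g'(\Delta_iL)\,I_{\{\sqrt h|\sigma_{t_{i-1}}|\le9w\}},\qquad I_{\{|\Delta_iL|\ge\varepsilon/2\}}-p .
$$

Their conditional variances are at most $C\varepsilon^4p$, $C\varepsilon^4p$ and $p$. Apply the second bound to $I_{\{|\Delta_iL|>\varepsilon/8\}}$. There are $O(\lambda^2)$ pairs $(j,w)$, so with probability tending to one all these bounds hold, together with Lemma A.2. We work on that event.

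For $i\in S$ we have $|\Delta_iY|\le\varepsilon/8$. Thus $N$ lies between the number of $i\in S$ with $|\Delta_iL|\ge\varepsilon/2$ and the number with $|\Delta_iL|>\varepsilon/8$. By Lemma A.1 and (9),

$$
N\preceq h|S|\varepsilon^{-\alpha},\qquad p|S|-\lambda^2\sqrt{p|S|}\le N .
$$

The second inequality implies $p|S|\le2N+\lambda^4$. The first, used at $\hat w_j$, gives $n\hat\mu\le Cn\varepsilon^2N/|S|\preceq\varepsilon^{2-\alpha}$. Since $n\mu\le C\varepsilon^{2-\alpha}$ by Lemma A.1, this proves (7), also when $\mathcal W_j$ is empty.

For $i\in S$, Taylor's formula gives

$$
\big|g(\Delta_iX)-g(\Delta_iL)-\sigma_{t_{i-1}}\Delta_iW\,g'(\Delta_iL)\big|\le C\big(\underline w\,\varepsilon+\lambda^2w^2\big)I_{\{|\Delta_iX|>\varepsilon/4\}} .
$$

The indicator is allowed because all three terms on the left vanish when $|\Delta_iX|\le\varepsilon/4$. Summing over $S$,

$$
\Big|\sum_{i\in S}\big(g(\Delta_iX)-\mu\big)\Big|\preceq\varepsilon^2\sqrt{N+1}+w^2N+\underline w\,\varepsilon N .
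$$

We use this at $\hat w_j$ and then use the minimality of $B_j(\hat w_j)$. For every $w\in\mathcal W_j$, with $A=\varepsilon^\alpha/(h|S(w)|)$, we get

$$
n|\hat\mu-\mu|\preceq nB_j(w)+\underline w\,\varepsilon^{1-\alpha}\preceq w^2\varepsilon^{-\alpha}+\varepsilon^{2-\alpha}(\sqrt A+A)+\underline w\,\varepsilon^{1-\alpha}.
$$

Since $\underline w\le\varepsilon\le1$, the last term is at most $\underline w+\underline w^{2-\alpha}$. This proves (8) if $A\le1$. If $A>1$, then (8) follows from (7). ∎

**Proof of Theorem 3.1.** We have

$$
\widetilde{IV}_h-\sum_i(\Delta_iY)^2=Q_h-n\sum_j(\hat\mu_j-\mu_j),
$$

where

$$
Q_h=\sum_i\big[f_\tau(\Delta_iX)-Ef_\tau(L_h)-(\Delta_iY)^2\big].
$$

Put

$$
b_h=\tau^{2-\alpha/2}+h\tau^{-\alpha}=h^{3(4-\alpha)/16}+h^{1-3\alpha/8}. \tag{10}
$$

If $\alpha<4/3$, both exponents exceed $1/2$. If $\alpha\ge4/3$, the second exponent is the smaller one, and

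$$
1-\frac{3\alpha}8-\frac{2-\alpha}\alpha=\frac{(3\alpha-4)(4-\alpha)}{8\alpha}\ge0 .
$$

In that case $b_h\le2h^{(2-\alpha)u}$.

*Step 1: the term $Q_h$.* On the event of Lemma A.2, $|\Delta_iY|\le\lambda^2\sqrt h\le\tau/2$. Since $f_\tau(z)=z^2$ on $[-\tau,\tau]$ and $\|f_\tau''\|_\infty\le C$,

$$
f_\tau(\Delta_iX)-(\Delta_iY)^2=f_\tau(\Delta_iL)+\Delta_iY\,f_\tau'(\Delta_iL)+O(\lambda^4h)\,I_{\{|\Delta_iL|>\tau/2\}} .
$$

By Lemma A.1, the sum of the first terms has variance $O(\tau^{4-\alpha})$, and the sum of the last terms is $O_P(\lambda^4h\tau^{-\alpha})$. Also $E[f_\tau'(L_h)^2]\le Ch\tau^{2-\alpha}$. The drift part of the middle terms therefore sums to $O_P(\sqrt h\,\tau^{1-\alpha/2})$.

Let $M_i=\int_{t_{i-1}}^{t_i}\sigma\,\mathrm dW$. On $[t_{i-1},t_i]$, the bounded martingale $E[f'_\tau(\Delta_iL)\mid\mathcal F_t]$ is a smooth function of $(t,L_t-L_{t_{i-1}})$. By Itô's formula it is purely discontinuous, hence orthogonal to $\int\sigma\,\mathrm dW$. The variables $M_if_\tau'(\Delta_iL)$ are thus martingale differences.

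Split their second moments according to whether $|M_i|\le\lambda\sqrt h$, and use the sub-Gaussian tail of $M_i$. This bounds each second moment by $C\lambda^2h^2\tau^{2-\alpha}$, so the sum of these variables is $o_P(\sqrt h)$. Altogether,

$$
Q_h=o_P(\sqrt h)+O_P(\lambda^4b_h).
$$

*Step 2: the correction when $d<\infty$.* The event $\Omega_d$ is the increasing union, as $c\downarrow0$, of the events $\{\ell(y)\ge cy^d\text{ for all }0<y\le1\}$. It suffices to work on one of them.

Fix $u'\in(1/2,u)$ and put $x=h^{u'}$. By (2), $(x/\sqrt h)^d\ge x^\alpha$, and $x$ exceeds both $h^{1/\alpha}$ and $\underline w$ by a power of $n$. By (7), the levels with $\varepsilon_j<x$ contribute $\preceq x^{2-\alpha}$ in total.

Each of the remaining $O(\lambda)$ levels has the form $\varepsilon_j=x^\beta\tau^{1-\beta}$ with $\beta\in[0,1]$. Put

$$
y=\frac1{2\lambda^3}\Big(\frac x{\sqrt h}\Big)^\beta,
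$$

and choose $w\in\mathcal W$ between $\lambda y\sqrt h$ and $2\lambda y\sqrt h$. Then

$$
w\ge\frac x{2\lambda^2},\qquad \lambda^2w\le x^\beta h^{(1-\beta)/2}\le\varepsilon_j,\qquad \ell(y)\ge c(2\lambda^3)^{-d}x^{\alpha\beta}\ge2kh .
$$

Lemma A.2(iii) gives $h|S(w)|\ge\ell(y)/2$. In particular $w\in\mathcal W_j$. The first two terms in (8) satisfy

$$
w^2\varepsilon_j^{-\alpha}\le(x^{2-\alpha})^\beta(h\tau^{-\alpha})^{1-\beta},\qquad \frac{\varepsilon_j^{2-\alpha/2}}{\sqrt{h|S(w)|}}\preceq(x^{2-\alpha})^\beta(\tau^{2-\alpha/2})^{1-\beta}.
$$

Consequently,

$$
n\sum_j|\hat\mu_j-\mu_j|\preceq x^{2-\alpha}+b_h+\underline w. \tag{11}
$$

*Step 3: the correction when $d=\infty$.* Use (7) if $\varepsilon_j<\lambda^3\sqrt h$, and (8) with $w=\overline w$ otherwise. This gives (11) with $x=\sqrt h=h^u$.

*Step 4: conclusion.* Taking $u'$ close to $u$, we obtain on $\Omega_d$, for every $\delta>0$,

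$$
\widetilde{IV}_h-\sum_i(\Delta_iY)^2=o_P(\sqrt h)+O_P\big(h^{(2-\alpha)u-\delta}\big).
$$

By [5, Theorem 5.4.2], $h^{-1/2}\big(\sum_i(\Delta_iY)^2-IV\big)$ converges stably to $\sqrt{2IQ}\,Z$, where $Z$ is an independent standard normal variable. This proves (a).

For (b), it remains to show that $\widehat{IQ}_h\to IQ$ in probability. The hypothesis of (b) implies $\alpha<4/3$. When $|\Delta_iY|\le\tau/2$,

$$
\big|\Delta_iX\,I_{\{|\Delta_iX|\le\tau\}}-\Delta_iY\big|\le2(|\Delta_iL|\wedge\tau).
$$

The sum of the fourth powers of the right-hand side has mean $O(\tau^{4-\alpha})=o(h)$. We conclude by Minkowski's inequality and the classical convergence $(3h)^{-1}\sum_i(\Delta_iY)^4\to IQ$ in probability [5]. ∎

**Proof of Lemma 4.1.** *Construction of $q_x$.* By A1, there is $A>1$ such that $\eta^2(\varepsilon)-\eta^2(\varepsilon/A)\ge c\varepsilon^{2-\alpha}$ for small $\varepsilon$. Hence $\nu(\varepsilon/A<|z|\le\varepsilon)\ge c\varepsilon^{-\alpha}$.

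Put $M=A^{2m+1}$. Let $\pi_x$ be the image under $z\mapsto z/x$ of the restriction of $x^\alpha\nu$ to $\{x/M<|z|\le x\}$. Its total mass is bounded, and it gives mass at least $c$ to each of the disjoint compact sets

$$
K_l=\{A^{-2l-1}\le|z|\le A^{-2l}\},\qquad l=0,\dots,m .
$$

A non-zero polynomial $Q$ of degree at most $m$ has no root in at least one $K_l$. Thus $\max_l\min_{K_l}Q^2$ is a positive continuous function on the unit sphere of coefficient vectors, and so is bounded below there. The smallest eigenvalue of the matrix $(\int z^{i+j}\,\mathrm d\pi_x)_{0\le i,j\le m}$ is therefore bounded below, uniformly in small $x$.

It follows that there are polynomials $Q_x$ of degree at most $m$, with uniformly bounded coefficients, such that $\int z^jQ_x\,\mathrm d\pi_x=I_{\{j=2\}}$ for $0\le j\le m$. Take $q_x(z)=\kappa Q_x(z/x)I_{\{x/M<|z|\le x\}}$, with $\kappa$ small enough that $|q_x|\le1/2$. Note that $\int|q_x|\,\mathrm d\nu\le Cx^{-\alpha}$.

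*A common smooth summand.* We claim that the two variables in the lemma share an independent summand $U$ whose density $p$ satisfies $\|p^{(l)}\|_1\le C_lr^{-l}$ for all $l$. If $s\ge h^{1/\alpha}$, take $U=sZ$.

Otherwise $r=h^{1/\alpha}$. Both Lévy measures dominate $\nu/2$. We may thus take $U=sZ+U_0$, where $U_0$ is the value at time $h$ of the compensated Lévy process with Lévy measure $\frac12I_{\{|z|\le r\}}\nu$. Let $\varphi$ be the characteristic function of $U_0/r$. By A1 and the inequality $1-\cos t\ge t^2/3$ for $|t|\le1$,

$$
-\log|\varphi(\xi)|\ge\frac{h\xi^2}{6r^2}\,\eta^2\Big(\frac r{|\xi|}\Big)\ge c|\xi|^\alpha\qquad\text{for }|\xi|\ge1 .
$$

For all $\xi$ we also have

$$
|\varphi'(\xi)|\le hr^{-2}\eta^2(r)\,|\xi\varphi(\xi)|\le C|\xi\varphi(\xi)| .
$$

So $\xi^l\varphi$ and its derivative are bounded in $L^2$, uniformly in $h$. By the Plancherel identity and the Cauchy–Schwarz inequality, the $l$th derivative of the density of $U_0/r$ is bounded in $L^1$. This proves the claim.

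*Comparison of generators.* Let $F$ be the indicator of a Borel set and put $G(y)=EF(y+U)$. Then $\|G^{(l)}\|_\infty\le C_lr^{-l}$. After removing $U$, the two variables are the values at time $h$ of two Lévy processes, with commuting semigroups $P_t$ and $P_t'$. Since $q_x\nu$ has zero mass and zero mean, the difference of their generators is

$$
\mathcal AG(y)=\frac e{2h}G''(y)-\int G(y+z)\,q_x(z)\,\nu(\mathrm dz).
$$

The identity $P_h'G-P_hG=\int_0^hP_t'P_{h-t}\mathcal AG\,\mathrm dt$ gives $D\le h\sup_F\|\mathcal AG\|_\infty$. Bounding the two terms of $\mathcal AG$ separately proves (6).

By Taylor's formula and the moment conditions, the integral in $\mathcal AG$ equals $\frac12c_xG''(y)+O(x^{m+1-\alpha}r^{-m-1})$. This proves (5). ∎

**Proof of Theorem 4.2.** If $\alpha>4/3$, we may replace $\gamma$ by $1/4$, since this strengthens the conclusion. We describe a model by its deterministic variance function $V=\sigma^2$ and its Lévy measure, with $X_0=0$.

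*Step 1: one perturbation.* Consider a model with $V_t\ge t^{2\gamma}$ whose Lévy measure satisfies A1 with index $\alpha$, and fix $\delta>0$. We show that there are $u_1$ and $m$, with $\theta=(2-\alpha)u_1<1/2$, for which the following holds with $x=h^{u_1}$. If the Lévy measure is multiplied by $1-q_x$ and $V$ is increased by

$$
v_t=\min\{c_x,\ \delta t^{2\gamma}\},
$$

then the law of the observations changes by $o(1)$ in total variation. Note that $\int_0^1v_t\,\mathrm dt\sim\kappa h^\theta$.

The increments are independent in both models. It therefore suffices to sum the bounds of Lemma 4.1, with $s_i^2=\int_{t_{i-1}}^{t_i}V_t\,\mathrm dt$ and $e_i=\int_{t_{i-1}}^{t_i}v_t\,\mathrm dt$.

Suppose first that $\alpha\le4/3$. Then $\gamma<1/4$ and $2\alpha\gamma<2-\alpha$. Since $\alpha>1/(1-\gamma)$, we can choose

$$
\frac1{2-2\alpha\gamma}<u_1<\frac1{2(2-\alpha)}\le\frac1\alpha .
$$

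Put $b=x^\alpha h^\iota$. For small enough $\iota>0$ and large $n$, these strict inequalities give

$$
b\ge h,\qquad \delta b^{2\gamma}\ge c_x,\qquad \sqrt h\,b^\gamma\ge xh^{-\iota}.
$$

If $t_{i-1}\ge b$, then $e_i=c_xh$ and $s_i\ge xh^{-\iota}$. By (5), these indices contribute at most $Cx^{-\alpha}h^{\iota(m+1)}$, which tends to zero for large $m$.

There are at most $2b/h$ other indices, and they satisfy $s_i^2\ge ch\,t_i^{2\gamma}$. By (6), they contribute at most

$$
C\Big(bx^{-\alpha}+\frac{c_xb^{1-2\gamma}}h\Big)\le Cbx^{-\alpha}\Big(1+\frac{x^2}{hb^{2\gamma}}\Big)\le Ch^\iota .
$$

Suppose now that $\alpha>4/3$ and $\gamma=1/4$. Choose $\theta\in(2/(3\alpha),1/2)$. Then $u_1=\theta/(2-\alpha)>1/\alpha$. We use (5) for every $i$, with $r\ge h^{1/\alpha}$. The first terms sum to $o(1)$ for large $m$. The second term vanishes unless $t_{i-1}<(c_x/\delta)^2$, which holds for $O(c_x^2/h)$ indices. Each of these contributes $O(c_xh^{1-2/\alpha})$, for a total of $O(h^{3\theta-2/\alpha})=o(1)$.

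*Step 2: a fixed process.* We use a gliding hump construction. Start from the model $\mathcal M_0=(t^{2\gamma},\nu)$. Given $\mathcal M_{l-1}$, whose Lévy measure agrees with $\nu$ near the origin, apply Step 1 with $\delta=2^{-l}$ and a sample size $n_l$. Let $J_l$ be the resulting increase of $IV$. We take $n_l$ to be a multiple of $n_{l-1}$ (with $n_0=1$), and so large that:

- the support of $q_x$ lies closer to the origin than all the supports used before;
- the total variation distance at sample size $n_l$ is at most $2^{-l}/8$;
- $\sqrt{n_l}\,J_l\ge l$, and $J_l\le J_{l-1}/5$ if $l\ge2$.

The two values of $IV$ are $J_l$ apart. Hence, under at least one of the two models,

$$
P\big(|T_{n_l}-IV|\ge J_l/2\big)\ge\tfrac12\big(1-\tfrac1{16}\big).
$$

Let $\mathcal M_l$ be such a model. It is either $\mathcal M_{l-1}$ or its perturbation.

The $l$th variance perturbation vanishes at $0$ and is $2\gamma$-Hölder with constant $2^{-l}$. The variance functions therefore converge uniformly to a $2\gamma$-Hölder function $V^*$, with $V^*_0=0$ and $V_t^*\ge t^{2\gamma}$. Thus $\sigma^*=\sqrt{V^*}$ is $\gamma$-Hölder. The perturbations of $\nu$ have disjoint supports, so together they define a measure $\nu^*$ between $\nu/2$ and $3\nu/2$. Call this model $\mathcal M^*$.

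The observation grids are nested. For $l'>l$, the laws at sample size $n_l$ under $\mathcal M_l$ and $\mathcal M_{l'}$ are thus within $\sum_{j>l}2^{-j}/8\le1/16$ in total variation. As $l'\to\infty$, the characteristic functions of the latter laws converge to that under $\mathcal M^*$. Total variation is lower semicontinuous under weak convergence, so the bound $1/16$ also holds for $\mathcal M^*$.

Finally, the integrated variances of $\mathcal M^*$ and $\mathcal M_l$ differ by at most $\sum_{j>l}J_j\le J_l/4$. Under $\mathcal M^*$, therefore,

$$
P\big(\sqrt{n_l}\,|T_{n_l}-IV|\ge l/4\big)\ge\tfrac{15}{32}-\tfrac1{16}>\tfrac13\qquad\text{for all }l. \qquad ∎
$$

**Proof of Theorem 4.3.** Put $x=h^{u_1}$, so that $c_x=\kappa h^\theta$. Let $W''$ be a Brownian motion and $L^x$ the process of Lemma 4.1, independent of each other and of everything else. Define

$$
X_t^n=X_0+Y_t+\int_0^t\sqrt{v_s}\,\mathrm dW_s''+L_t^x,
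$$

where $v_t\in[0,c_x]$ is a continuous function of $\sigma_t$ specified below. This process has the form (1), with $\sigma^n=\sqrt{\sigma^2+v}$ and a new Brownian motion.

We condition on the volatility and its drivers, as in [9], where the device is attributed to Hoffmann. Given $\mathcal G$, the increments of each process are independent. Up to a common shift, they have the laws in Lemma 4.1, with

$$
s_i^2=(1-\rho^2)\int_{t_{i-1}}^{t_i}\sigma_t^2\,\mathrm dt,\qquad e_i=\int_{t_{i-1}}^{t_i}v_t\,\mathrm dt .
$$

As in [3], the initial value $X_0$ is a constant. The distance in (ii) is thus at most the sum of the distances between corresponding increments.

*Cases (a) and (b).* Take $v\equiv c_x$. There is $u'<u_1$ such that, on $E$ and with probability tending to one, $\max\{s_i,h^{1/\alpha}\}\ge h^{u'}$ for all $i$. By (5), the sum of the distances is at most

$$
Cx^{-\alpha}h^{(u_1-u')(m+1)},
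$$

which tends to zero for large $m$. Property (i) is clear, and $IV^n-IV=c_x$.

*Case (c).* Since $d(u_1-1/2)>\alpha u_1$, we can choose $u'<u_1$ with $d(u'-1/2)>\alpha u_1$. Put

$$
y=h^{u'-1/2},\qquad v_t=c_x\,\min\big\{(|\sigma_t|/y-1)_+,\,1\big\}^2 .
$$

We have $c_x/y^2\le\kappa hx^{-\alpha}\to0$. The map from $\sigma$ to $\sigma^n$ has Lipschitz constant at most $(1+c_x/y^2)^{1/2}$, which gives (i).

If $|\sigma|\ge2y$ throughout $[t_{i-1},t_i]$, then $e_i=c_xh$ and $s_i\ge ch^{u'}$. These indices contribute $o(1)$, as before.

Since $u'-1/2<\gamma$, A2 shows that almost surely, for large $n$, $|\sigma|\le3y$ throughout each of the other intervals. There are thus at most $\ell(3y)/h$ of them. Moreover $v_t\le c_x\sigma_t^2/y^2$, so $e_i\le Chx^{-\alpha}s_i^2$. By (6), their contribution on $E$ is at most

$$
C\ell(3y)\,x^{-\alpha}=O\big(h^{d(u'-1/2)-\alpha u_1}\big)\to0 .
$$

This proves (ii). In addition, $IV^n-IV\ge c_x(1-\ell(2y))$.

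In all three cases, $IV^n-IV>2c_x/3$ on $E$ with probability tending to one. When this holds, the open intervals of radius $c_x/3$ around $IV$ and $IV^n$ are disjoint, and both centers are $\mathcal G$-measurable. By (ii), the two conditional error probabilities then sum to at least $1-o_P(1)$. Integrating over $E$ proves (iii). ∎
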